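\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper,left=3.2cm,right=3.2cm,top=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}_0(\Omega)}
\newcommand{\Cinf}{C_c^{\infty}(\Omega)}
\newcommand{\io}{\int_{\Omega}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\caps}{\operatorname{cap}_s}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\gammaTo}{\xrightarrow{\gamma}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title{Capacitary measures beyond the maximum principle:\\ Compactness holds exactly up to order $3/2$}
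\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bfseries Abstract.}
The capacitary measures of order $s\le 1$ are known to be compact under $\gamma$-convergence. We determine all orders with this property. For the space $\tilde H^s(\Omega)$ with its usual inner product, on a bounded Lipschitz domain of any dimension, compactness holds if and only if $s\le 3/2$. The endpoint is included, although $u\mapsto|u|$ does not act on $H^{3/2}$. For $s>3/2$, a sequence of potentials can converge to an energy of a normal derivative, whereas sequences with locally bounded masses remain precompact. As applications, we show that a tracking problem over capacitary measures is solvable for all data exactly when $s\le 3/2$, and we extend the existence theorem of Buttazzo and Dal Maso for monotone shape functionals to this range.
\bigskip

{\bfseries Keywords.} Fractional Sobolev spaces of higher order, capacitary measures, $\gamma$-convergence, truncation, shape optimization
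\bigskip

{\bfseries MSC (2020) classification.} 49J45, 31B15, 46E35, 49Q10

\section*{Introduction}
We ask for which orders $s>0$ the capacitary measures of the space $W=\tilde H^s(\Omega)$ are compact under $\gamma$-convergence.

A capacitary measure $\mu$ is a possibly infinite Borel measure that does not charge sets of $H^s$-capacity zero. For $f\in W^*$, it defines the relaxed Dirichlet problem of finding $w\in W\cap L^2_\mu(\Omega)$ with
\begin{equation}\label{eq:relaxed}
(w,v)_W+\io wv\dd\mu=\langle f,v\rangle\qquad\forall v\in W\cap L^2_\mu(\Omega).
\end{equation}
This covers both non-negative potentials and Dirichlet conditions on holes. A sequence of measures $\gamma$-converges to $\mu$ if, for every $f$, its solutions tend weakly to the solution of \eqref{eq:relaxed}. Compactness thus means that varying potentials or holes can never produce a limit problem of a new type.

For $s=1$ the theory goes back to Dal Maso and Mosco \cite{DM}, and compactness for $s\in(0,1)$ is due to Lentz \cite[Theorem 3.13]{L}. The proof in \cite{L} follows Dal Maso and Garroni \cite{DG}. It encodes $\mu$ by its torsion function, the solution for $f=1$, and rests on comparison principles. These are lost for $s>1$, see \cite{AJS}. In fact, we show that for $1<s<2$ the torsion function does not even determine the measure. Second order systems have been treated without a maximum principle \cite{CG}, but in first order Sobolev spaces, where truncations are available. Limits of fourth order obstacle problems are studied in \cite{DP}. We are not aware of a compactness theorem for the full class of capacitary measures of any order $s>1$.

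Our main result, Theorem \ref{tm:main}, states that
\[
\text{the capacitary measures of order $s$ are $\gamma$-compact}\quad\Longleftrightarrow\quad s\le\tfrac32 .
\]
It holds on bounded Lipschitz domains in all dimensions. The inner product may be that of $H^s(\R^d)$, or any equivalent one that commutes with cut-off functions up to a compact error (Assumption \ref{ass}).

The failure for $s>3/2$ is the easier half and reflects the existence of traces of normal derivatives. For the positive half, we show that every limit energy is a quadratic form for which multiplication by test functions is symmetric. Such a form is given by a measure away from the common zero set of its domain, for every $s$. The bound $s\le 3/2$ is needed only to approach this zero set. For $s<3/2$ one could use here that $u\mapsto|u|$ is bounded on $H^s$, a theorem of Bourdaud and Meyer \cite{BM}. At the endpoint this is false, and no nonlinear function at all acts on $H^{3/2}(\R^4)$ \cite{B}. We prove instead that logarithmic truncations of bounded functions are uniformly bounded in $H^{3/2}$.

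The use of Hardy inequalities on nodal intervals in that proof is taken from \cite{BM}. The reduction to bounded functions is a variant of Hedberg's truncation \cite[Section 3.4]{AH}. The resulting approximation lemma is closely related to the spectral synthesis theorem of Hedberg and Netrusov \cite[Chapters 9, 10]{AH}, which we do not use. For $s>3/2$ we do not classify the additional terms that can occur in the limit.

Section \ref{sec:sob} contains the truncation estimates, and Section \ref{sec:cap} treats capacities and $\gamma$-convergence. The main theorem is proved in Section \ref{sec:comp} and applied to two minimization problems in Section \ref{sec:min}. Section \ref{sec:ex} gives the example on torsion functions. It also shows that the integral, regional and spectral inner products of \cite{L} lead to the same $\gamma$-limits.

\subsection*{Notation}
We fix $s>0$ and a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge1$. Functions are real-valued, $\|\cdot\|_q$ is the $L^q$-norm, and $|A|$ is the Lebesgue measure of $A$. The Bessel kernel of order $s$ is denoted by $G_s$. Constants $C$ may change from line to line.

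\section{Fractional Sobolev spaces and truncations}\label{sec:sob}
Let $H\coloneqq H^s(\R^d)$ with $\|u\|_H^2\coloneqq\int(1+|\xi|^{2s})|\hat u|^2\dd\xi$. The map $g\mapsto G_s*g$ is an isomorphism from $L^2(\R^d)$ onto $H$. We work in
\[
W\coloneqq\tilde H^s(\Omega)=\overline{\Cinf}^{H}=\{u\in H: u=0\text{ a.e.\ outside }\Omega\},
\]
see \cite[Theorem 3.29]{McL}. This space embeds compactly into $H^t(\R^d)$ for $t<s$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The inner product $(\cdot,\cdot)_W$ induces a norm equivalent to $\|\cdot\|_H$. For all $\varphi\in\Cinf$ and all $u_k,v_k\wto0$ in $W$, it satisfies
\[
(\varphi u_k,v_k)_W-(u_k,\varphi v_k)_W\to0 .
\]
\end{assumption}

This is an abstract version of \cite[Lemma 3.10]{L}. It holds for $(\cdot,\cdot)_H$ and every $s$. Indeed, the symbols $1+|\xi|^{2s}$ and $(1+|\xi|^2)^s$ differ by terms of lower order, and the commutator of $(1-\Delta)^s$ with $\varphi$ has order $2s-1$.

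We use the following known facts.

\begin{proposition}\label{prop:facts}
\begin{enumerate}[label=(\roman*)]
\item If $u,v\in H\cap L^\infty$, then $\|uv\|_H\le C(\|u\|_\infty\|v\|_H+\|v\|_\infty\|u\|_H)$. Moreover, $T(u)\in H$ for every $T\in C^\infty(\R)$ with $T(0)=0$.
\item If $0<\epsilon\le1$ and $|\partial^\alpha\theta|\le C_\alpha\epsilon^{-|\alpha|}$ for all $\alpha$, then $\|\theta v\|_H\le C(\|v\|_H+\epsilon^{-s}\|v\|_2)$ for $v\in H$, with $C$ independent of $\epsilon$.
\item Let $2s\le d$ and $T\in C^\infty([0,\infty))$, and let $t^{j-1}T^{(j)}(t)$ be bounded for every $j\ge0$. Then $\|T(G_s*g)\|_H\le C_T\|g\|_2$ for all $0\le g\in L^2(\R^d)$.
\end{enumerate}
\end{proposition}

For (i), see \cite[Chapters 4, 5]{RS}. Part (ii) follows from the case $\epsilon=1$ by scaling. Part (iii) is the smooth truncation theorem of Maz'ya and Adams \cite[Theorem 3.3.3]{AH}.

We truncate in three places: near $\partial\Omega$, where $|u|$ is large, and where $|u|$ is small. For the first, fix $\varphi_n\in\Cinf$ such that $0\le\varphi_n\le1$, $|\partial^\alpha\varphi_n|\le C_\alpha n^{|\alpha|}$, and $\varphi_n(x)=1$ if $\dist(x,\R^d\setminus\Omega)\ge1/n$.

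\begin{lemma}\label{lm:boundary}
For every $u\in W$ we have $\varphi_nu\wto u$ in $W$.
\end{lemma}
\begin{proof}
Only boundedness has to be shown. By a partition of unity, we may assume that for some $h\in\R^d$ and all small $t>0$, the set $\supp u+th$ has distance at least $t$ from $\R^d\setminus\Omega$. Take an integer $N\ge s$ and put
\[
r_n\coloneqq\sum_{j=0}^N(-1)^j\binom Nj u(\cdot-jh/n).
\]
Plancherel's theorem gives $\|r_n\|_H+n^s\|r_n\|_2\le C\|u\|_H$. For large $n$ we have $\varphi_n=1$ on the support of $u-r_n$. Hence $\varphi_nu=u-r_n+\varphi_nr_n$ is bounded by Proposition \ref{prop:facts}(ii).
\end{proof}

\begin{lemma}\label{lm:large}
For every $u\in W$ and $M>0$ there is $u^M\in W$ with
\[
|u^M|\le\min(|u|,M),\qquad\|u^M\|_H\le C\|u\|_H,\qquad\|u^M-u\|_1\le C\|u\|_H^2/M,
\]
where $C$ is independent of $u$ and $M$. Moreover, $u^M$ is the weak limit in $W$ of a sequence $(\theta_ju)$ with $\theta_j\in C^\infty(\R^d)$ and $0\le\theta_j\le1$.
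\end{lemma}
\begin{proof}
If $2s>d$, then $\|u\|_\infty\le C\|u\|_H$. We can take $u^M=u$ if $\|u\|_\infty\le M$, and $u^M=0$ otherwise.

Let $2s\le d$ and $u=G_s*g$. Choose $\psi\in C_c^\infty(\R^d)$ with integral one whose moments of order $1,\dots,\lceil s\rceil$ vanish. Let $\rho(x)\coloneqq c\exp(-\sqrt{1+|x|^2})$ with $c$ so large that $|\psi|\le\rho$. Then $|\partial^\alpha\psi|+|\partial^\alpha\rho|\le C_\alpha\rho$. For $0<\epsilon\le1$ write $\psi_\epsilon=\epsilon^{-d}\psi(\cdot/\epsilon)$, define $\rho_\epsilon$ likewise, and set
\[
u_\epsilon\coloneqq u*\psi_\epsilon,\qquad g^\pm\coloneqq|g|*\rho_\epsilon\pm\tfrac12\,g*\psi_\epsilon,\qquad V^\pm\coloneqq G_s*g^\pm .
\]
We have $V^+-V^-=u_\epsilon$, $\|g^\pm\|_2\le C\|u\|_H$ and $g^\pm\ge\frac12|g|*\rho_\epsilon$. The last inequality yields $|\partial^\alpha V^\pm|\le C_\alpha\epsilon^{-|\alpha|}V^\pm$. Since $t^je^{-t}$ is bounded on $[0,\infty)$ for each $j$, the smooth function
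\[
\theta_\epsilon\coloneqq\int_0^1\exp\Big(-\frac{\tau V^++(1-\tau)V^-}{M}\Big)\dd\tau
\]
satisfies $0\le\theta_\epsilon\le1$ and $|\partial^\alpha\theta_\epsilon|\le C_\alpha\epsilon^{-|\alpha|}$. With $T(t)=1-e^{-t}$ we obtain
\[
\theta_\epsilon u_\epsilon=M\,T(V^+/M)-M\,T(V^-/M).
\]
Thus $|\theta_\epsilon u_\epsilon|\le M$, and $\|\theta_\epsilon u_\epsilon\|_H\le C\|u\|_H$ by Proposition \ref{prop:facts}(iii). The moment conditions give $\|u-u_\epsilon\|_2\le C\epsilon^s\|u\|_H$, so that $\|\theta_\epsilon(u-u_\epsilon)\|_H\le C\|u\|_H$ by Proposition \ref{prop:facts}(ii). Finally, $1-\theta_\epsilon\le(V^++V^-)/M$ implies $\|(1-\theta_\epsilon)u\|_1\le C\|u\|_H^2/M$. Any weak limit point of $\theta_\epsilon u$ for $\epsilon\to0$ therefore has the required properties.
\end{proof}

The third truncation is the only one that restricts $s$. It is based on a one-dimensional estimate.

\begin{lemma}\label{lm:hardy}
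Let $1<s\le3/2$, $\sigma\coloneqq s-1$, $n\ge1$, and $0\ne u\in C_c^\infty(\R)$ with $|u|\le1$. Define
\[
m(x)\coloneqq\max(|u(x)|,e^{-2n}),\qquad\omega(x)\coloneqq\Big(\int_\R\frac{|u'(y)-u'(x)|^2}{|y-x|^{1+2\sigma}}\dd y\Big)^{1/2}.
\]
Then
\begin{equation}\label{eq:taylor}
|u(y)-u(x)-u'(x)(y-x)|\le\omega(x)|y-x|^s\qquad\forall x,y\in\R,
\end{equation}
and, with $C$ depending only on $s$,
\begin{equation}\label{eq:hardy}
\int_\R|u'|^{2s}m^{-2\sigma}\dd x\le Cn^2\int_\R\omega^2\dd x .
\end{equation}
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality applied to $\int_x^y(u'(t)-u'(x))\dd t$ gives \eqref{eq:taylor}. Note that $\omega>0$, and that $u'=0$ a.e.\ on $\{u=0\}$. It suffices to prove \eqref{eq:hardy} with both integrals taken over a component $I$ of $\{u\ne0\}$. We may assume $I=(0,\ell)$, and we put $E\coloneqq\int_I\omega^2\dd x$.

Let $x\in I$ with $u'(x)\ne0$, and let $y\coloneqq x-2u(x)/u'(x)$. If $\omega(x)|y-x|^s\ge|u(x)|$, then $|u'(x)|^s|u(x)|^{-\sigma}\le2^s\omega(x)$. Otherwise \eqref{eq:taylor} gives $|u(y)+u(x)|<|u(x)|$. Then $u$ changes sign between $x$ and $y$, and so $|u'(x)|\le2|u(x)|/\dist(x,\partial I)$. In both cases
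\[
|u'|^{2s}m^{-2\sigma}\le C\omega^2+C\big(x^{-2s}+(\ell-x)^{-2s}\big)|u|^{2s}m^{-2\sigma}.
\]
Let $a(x)\coloneqq u(x)/x$ on $I$. By reflection, it remains to show
\[
J\coloneqq\int_0^\ell a^2x^{-2\sigma}\Big(\frac{|u|}{m}\Big)^{2\sigma}\dd x\le Cn^2E .
\]
We have $a(\ell)=0$, and \eqref{eq:taylor} with $y=0$ gives $x^2|a'(x)|\le\omega(x)x^s$. Hence
\begin{equation}\label{eq:aprime}
\int_0^\ell x^{2-2\sigma}|a'|^2\dd x\le E .
\end{equation}
If $\sigma<1/2$, Hardy's inequality yields $J\le\int_0^\ell a^2x^{-2\sigma}\dd x\le4(1-2\sigma)^{-2}E$.

Let $\sigma=1/2$. Extend $a$ by zero to $(\ell,\infty)$ and put $x_0\coloneqq E^{-1/2}$. Since $|a|\le1/x$, the range $x>x_0$ contributes at most $\int_{x_0}^\infty x^{-3}\dd x=E/2$ to $J$. For $x=x_0e^{-\tau}\in I$ with $\tau>0$, estimate \eqref{eq:aprime} and the Cauchy--Schwarz inequality give
\[
|a(x)|\le|a(x_0)|+\sqrt{E\tau}\le\sqrt E\,(1+\sqrt\tau),\qquad|u(x)|\le(1+\sqrt\tau)e^{-\tau}.
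\]
Consequently,
\[
J\le\frac E2+E\int_0^\infty(1+\sqrt\tau)^2\min\big(1,(1+\sqrt\tau)e^{2n-\tau}\big)\dd\tau .
\]
The integral over $(0,4n)$ is at most $Cn^2$. The rest is bounded because $e^{2n-\tau}\le e^{-\tau/2}$ there.
\end{proof}

Fix $\chi\in C^\infty(\R)$ with $0\le\chi\le1$, $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. The logarithmic truncations are
\[
T_n(t)\coloneqq t\,\chi\Big(\frac1n\log\frac1{|t|}\Big),\qquad T_n(0)\coloneqq0 .
\]
They are smooth, vanish for $|t|\le e^{-2n}$, and satisfy $|T_n(t)|\le|t|$ and $|T_n(t)-t|\le e^{-n}$.

\begin{proposition}\label{prop:log}
Let $s\le3/2$. There is $C$ such that $\|T_n(u)\|_H\le C\|u\|_H$ for all $n\ge1$ and all $u\in H$ with $|u|\le1$.
\end{proposition}
\begin{proof}
The derivatives $T_n'$ are uniformly bounded, which settles the case $s\le1$. Let $s>1$. By density and weak lower semicontinuity, we may assume $u\in C_c^\infty(\R^d)$. Since $1+|\xi|^{2s}$ is comparable to $\sum_i(1+|\xi_i|^{2s})$, Fubini's theorem reduces the claim to $d=1$. We use the notation of Lemma \ref{lm:hardy} and recall that $\int\omega^2\dd x\le C\|u\|_H^2$.

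We have $T_n(u)'=hu'$ with $h\coloneqq(\chi-\frac1n\chi')(\frac1n\log\frac1m)$. Therefore
\[
|h|\le C,\qquad|h(x)-h(y)|\le\frac Cn\Big|\log\frac{m(y)}{m(x)}\Big| .
\]
We must integrate $|h(x)u'(x)-h(y)u'(y)|^2|x-y|^{-1-2\sigma}$. By symmetry, it is enough to do so over the pairs with $m(x)\le m(y)$. Write
\[
h(x)u'(x)-h(y)u'(y)=(h(x)-h(y))u'(x)+h(y)(u'(x)-u'(y)).
\]
The second summand contributes at most $C\int\omega^2\dd x$.

For the first summand, fix $x$ with $u'(x)\ne0$ and let $R\coloneqq(|u'(x)|/\omega(x))^{1/\sigma}$. The integral over $|y-x|>R$ is at most $C|u'(x)|^2R^{-2\sigma}=C\omega(x)^2$. For $|y-x|\le R$, inequality \eqref{eq:taylor} gives $m(y)\le m(x)+2|u'(x)||y-x|$. Those $y$ with $m(y)\ge m(x)$ thus contribute at most
\[
\frac{C|u'(x)|^2}{n^2}\int_0^\infty\log^2\Big(1+\frac{2|u'(x)|t}{m(x)}\Big)\frac{\mathrm dt}{t^{1+2\sigma}}\le\frac C{n^2}\,|u'(x)|^{2s}m(x)^{-2\sigma}.
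\]
Integration in $x$ and \eqref{eq:hardy} complete the proof.
\end{proof}

\section{Fractional capacities and $\gamma$-convergence}\label{sec:cap}
We use the Bessel capacity
\[
\caps(E)\coloneqq\inf\{\|g\|_2^2:g\ge0,\ G_s*g\ge1\text{ on }E\},\qquad E\subset\R^d.
\]
It is countably subadditive and outer regular. Inside $\Omega$ it is locally comparable to the capacity defined through $W$ in \cite{L}. Sets of capacity zero are called \emph{polar}. The terms \emph{quasi everywhere} (q.e.), \emph{quasi continuous} and \emph{quasi open} have their usual meaning, and quasi open sets are taken to be Borel.

Each $u\in H$ is identified with a quasi continuous Borel representative. Inequalities between quasi continuous functions that hold a.e.\ also hold q.e., and convergence in $H$ implies q.e.\ convergence of a subsequence. For these facts see \cite[Chapters 2, 6]{AH}. Elements of $W$ vanish q.e.\ outside $\Omega$, and their level sets are understood as subsets of $\Omega$.

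\begin{lemma}\label{lm:cutoff}
Let $O_j\subset\R^d$ be open with $\caps(O_j)\to0$. For large $j$ there are $\eta_j\in H$ with $0\le\eta_j\le1$, $\eta_j=1$ on $O_j$ and $\|\eta_j\|_H\to0$.
\end{lemma}
\begin{proof}
If $2s>d$, points have a fixed positive capacity, so $O_j$ is eventually empty. Otherwise take $g_j\ge0$ with $G_s*g_j\ge1$ on $O_j$ and $\|g_j\|_2\to0$. Apply Proposition \ref{prop:facts}(iii) with a function $0\le T\le1$ that vanishes near $0$ and equals $1$ on $[1,\infty)$.
\end{proof}

The truncations of Section \ref{sec:sob} combine to the following approximation result.

\begin{lemma}\label{lm:approx}
Let $0\le z\in W$, and let $u\in W$ vanish q.e.\ on $\{z=0\}$. Assume that $s\le3/2$ or that $z>0$ q.e.\ in $\Omega$. Then $u$ lies in the $W$-closure of
\[
\mathcal C(u)\coloneqq\{v\in W\cap L^\infty:\ |v|\le|u|,\ v=0\text{ q.e.\ on }\{z\le\delta\}\text{ for some }\delta>0\}.
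\]
\end{lemma}
\begin{proof}
The set $\mathcal C(u)$ is convex, so its closure is weakly closed. We have $u^M\wto u$ as $M\to\infty$ and $\mathcal C(u^M)\subset\mathcal C(u)$. We may therefore assume that $u$ is bounded, and then that $|u|\le1$.

If $s\le3/2$, put $v_n\coloneqq T_n(u)$, and otherwise $v_n\coloneqq\varphi_nu$. Then $v_n\wto u$ by Proposition \ref{prop:log} or Lemma \ref{lm:boundary}. Fix $n$. In both cases there are $\epsilon>0$ and $y\in W$ such that $y=0$ q.e.\ on $\{z=0\}$ and $v_n=0$ on $\{|y|<\epsilon\}$. Indeed, take $y=u$ in the first case, and $y\in\Cinf$ with $y=1$ on $\supp\varphi_n$ in the second.

Choose open sets $O_j$ with $\caps(O_j)\to0$ such that $y$ and $z$ are continuous on $\R^d\setminus O_j$. After enlarging $O_j$, every point outside $O_j$ with $y\ne0$ lies in $\{z>0\}$. Then $\{|y|\ge\epsilon\}\setminus O_j$ is compact, and $z$ is bounded away from zero on it. With $\eta_j$ from Lemma \ref{lm:cutoff}, it follows that $(1-\eta_j)v_n\in\mathcal C(u)$. Proposition \ref{prop:facts}(i) gives $(1-\eta_j)v_n\wto v_n$ for $j\to\infty$.
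\end{proof}

The next definition is \cite[Definition 2.7]{L}, now for arbitrary $s$.

\begin{definition}\label{def:measure}
The class $\M$ of capacitary measures consists of the Borel measures $\mu$ on $\Omega$ with values in $[0,\infty]$ that vanish on polar sets and satisfy $\mu(B)=\inf\{\mu(A):A\supset B\text{ quasi open}\}$ for all Borel sets $B$.
\end{definition}

For example, let $\Omega\setminus E$ be quasi open. Put $\infty_E(B)=0$ if $B\cap E$ is polar, and $\infty_E(B)=\infty$ otherwise. Then $\infty_E\in\M$, and in \eqref{eq:relaxed} this measure imposes the condition $w=0$ q.e.\ on $E$.

To speak of limits before they are known to be measures, we need a larger class. By a \emph{form} we mean a lower semicontinuous function $Q\colon W\to[0,\infty]$ whose domain $D=\{Q<\infty\}$ is a subspace on which $Q(u)=Q(u,u)$ for a symmetric bilinear form. Every form is convex, hence weakly lower semicontinuous. With the norm $(\|u\|_W^2+Q(u))^{1/2}$, its domain is a separable Hilbert space. By Fatou's lemma, each $\mu\in\M$ defines a form $Q_\mu(u)\coloneqq\io u^2\dd\mu$.

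For $f\in W^*$, let $R_Qf\in D$ be the solution $w$ of $(w,v)_W+Q(w,v)=\langle f,v\rangle$ for all $v\in D$. We write $R_\mu$ for $R_{Q_\mu}$, the solution operator of \eqref{eq:relaxed}.

\begin{definition}
We write $Q_k\gammaTo Q$ if $R_{Q_k}f\wto R_Qf$ in $W$ for every $f\in W^*$. For measures, $\mu_k\gammaTo\mu$ means $Q_{\mu_k}\gammaTo Q_\mu$.
\end{definition}

The following lemma is standard.

\begin{lemma}\label{lm:gamma}
The forms are a compact metrizable space under $\gamma$-convergence. Moreover, $Q_k\gammaTo Q$ if and only if the following two conditions hold.
\begin{enumerate}[label=(\alph*)]
\item If $u_k\wto u$ in $W$, then $Q(u)\le\liminf_k\big(\|u_k-u\|_W^2+Q_k(u_k)\big)$.
\item Every $u\in D$ has a recovery sequence $u_k\wto u$ with $\|u_k-u\|_W^2+Q_k(u_k)\to Q(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By convex duality, $\|u\|_W^2+Q(u)=\sup_f(2\langle f,u\rangle-\langle f,R_Qf\rangle)$, so $R_Q$ determines $Q$. Since $\|R_Qf\|_W\le\|f\|_{W^*}$, a metric is given by $\sum_i2^{-i}\|R_Qf_i-R_{Q'}f_i\|_2$ with $(f_i)$ dense in the unit ball of $W^*$.

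If $u_k\wto u$, then $\|u_k\|_W^2=\|u\|_W^2+\|u_k-u\|_W^2+o(1)$. Hence (a) and (b) express the $\Gamma$-convergence of $\|\cdot\|_W^2+Q_k$ to $\|\cdot\|_W^2+Q$ in $L^2(\Omega)$, where the functionals are extended by $\infty$. Every sequence has a $\Gamma$-convergent subsequence, and the limit is quadratic \cite[Theorems 8.5, 11.10]{D}. It dominates $\|\cdot\|_W^2$ and is thus of the stated type. Conditions (a) and (b) imply weak convergence of the minimizers of $\|\cdot\|_W^2+Q_k-2f$, which is $\gamma$-convergence. The converse follows from compactness and uniqueness of the limit.
\end{proof}

\section{Compactness of capacitary measures}\label{sec:comp}
We first isolate a property that all limits of measures share, and then investigate when it forces a form to be a measure.

\begin{definition}
A form $Q$ with domain $D$ is called local if $\varphi u\in D$ and $Q(\varphi u,v)=Q(u,\varphi v)$ for all $u,v\in D$ and $\varphi\in\Cinf$.
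\end{definition}

\begin{lemma}\label{lm:local}
Let $\mu_k\in\M$ and $Q_{\mu_k}\gammaTo Q$. Then $Q$ is local. If $(u_k)$ is a recovery sequence for $u\in D$ and $\varphi\in\Cinf$, then $(\varphi u_k)$ is one for $\varphi u$.
\end{lemma}
\begin{proof}
Let $(u_k)$ and $(v_k)$ be recovery sequences for $u,v\in D$. Condition (a) for $(\varphi v_k)$ shows $\varphi v\in D$. Put
\[
b_k\coloneqq(u_k-u,\varphi(v_k-v))_W+\io\varphi u_kv_k\dd\mu_k .
\]
Condition (a) for $(u_k+t\varphi v_k)$ gives $2tQ(u,\varphi v)\le\liminf_k(2tb_k)+Ct^2$ for all $t\in\R$. Letting $t\to0$ from both sides, we find $b_k\to Q(u,\varphi v)$. By Assumption \ref{ass}, exchanging $u$ and $v$ changes $b_k$ only by $o(1)$. Thus $Q$ is local. Taking $v=u$ and replacing $\varphi$ by $\varphi^2$, we also get
\[
\|\varphi(u_k-u)\|_W^2+\io\varphi^2u_k^2\dd\mu_k\to Q(u,\varphi^2u)=Q(\varphi u).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:nu}
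Let $Q$ be a local form and $D_b\coloneqq D\cap L^\infty$. For every $u\in D$ there is a finite Borel measure $\nu_u\ge0$ on $\Omega$ such that
\begin{equation}\label{eq:nu}
Q(\theta u)=\io\theta^2\dd\nu_u\qquad\forall\theta\in C^\infty(\R^d).
\end{equation}
Furthermore, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $D_b$ is dense in $D$.
\item If $u\in D_b$, then $\nu_u$ vanishes on polar sets and \eqref{eq:nu} holds for all $\theta\in H\cap L^\infty$.
\item If $u,v\in D_b$, then $v^2\nu_u=u^2\nu_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0\le\varphi\in\R+\Cinf$ and $\epsilon>0$. Then $\sqrt{\varphi+\epsilon}\in\R+\Cinf$, and locality gives $Q((\varphi+\epsilon)u,u)=Q(\sqrt{\varphi+\epsilon}\,u)\ge0$. Thus $\varphi\mapsto Q(\varphi u,u)$ is a positive functional on $\R+\Cinf$. On $\Cinf$ it is given by a measure $\nu_u$ with $\nu_u(\Omega)\le Q(u)$, and \eqref{eq:nu} holds for $\theta\in\Cinf$. In particular, $Q(\varphi_nw)\le Q(w)$ for all $w\in W$. Lemma \ref{lm:boundary} and weak lower semicontinuity now yield
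\begin{equation}\label{eq:inner}
Q(w)=\lim_{n\to\infty}Q(\varphi_nw)\qquad\forall w\in W .
\end{equation}
The choice $w=\theta u$ proves \eqref{eq:nu} in general.

(i) Let $u\in D$. Lemma \ref{lm:large} and \eqref{eq:nu} give $Q(u^M)\le Q(u)$. The functions $u^M\in D_b$ are thus bounded in $D$ and tend to $u$ in $L^1$. Hence they converge weakly in $D$, which suffices because $D_b$ is a subspace.

(ii) Let $K\subset\Omega$ be compact and polar. Mollifying the functions from Lemma \ref{lm:cutoff}, we obtain smooth $\eta_j\to0$ in $H$ with $0\le\eta_j\le1$ and $\eta_j=1$ on $K$. Since $u$ is bounded, $(1-\eta_j)u\wto u$ by Proposition \ref{prop:facts}(i). Therefore
\[
\nu_u(\Omega)=Q(u)\le\liminf_j\io(1-\eta_j)^2\dd\nu_u\le\nu_u(\Omega\setminus K).
\]
So $\nu_u(K)=0$, and inner regularity extends this to polar Borel sets.

Now let $\theta\in H\cap L^\infty$. A suitable sequence of mollifications $\theta_j$ is uniformly bounded and converges to $\theta$ in $H$ and q.e., hence in $L^2_{\nu_u}(\Omega)$. Since $\theta_ju\wto\theta u$, we get
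\[
Q(\theta u-\theta_iu)\le\liminf_jQ(\theta_ju-\theta_iu)=\io(\theta-\theta_i)^2\dd\nu_u\to0\qquad(i\to\infty).
\]
Thus $\theta u\in D$ and $Q(\theta u)=\lim_iQ(\theta_iu)=\io\theta^2\dd\nu_u$.

(iii) For $\varphi\in\Cinf$, part (ii) shows $\io\varphi^2v^2\dd\nu_u=Q(\varphi uv)=\io\varphi^2u^2\dd\nu_v$.
\end{proof}

In the next proof, a sum of squares takes over the role of the torsion function in \cite{DG,L}.

\begin{proposition}\label{prop:rep}
Let $Q$ be a local form. There are $0\le z\in D_b$ and $\mu\in\M$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every $u\in D$ vanishes q.e.\ on $\{z=0\}$.
\item $Q_\mu(u)\le Q(u)$ for all $u\in W$. Equality holds if $u$ is bounded and vanishes q.e.\ on $\{z\le\delta\}$ for some $\delta>0$.
\item If $s\le3/2$ or $\Cinf\subset D$, then $Q=Q_\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a sequence $(u_n)\subset D_b$ that is dense in $D$. By Lemma \ref{lm:nu}(ii), $u_n^2\in D_b$. Choose $c_n>0$ such that $z\coloneqq\sum_nc_nu_n^2$ converges in $D$ and in $L^\infty$. All $u_n$ vanish q.e.\ on $\{z=0\}$, and (i) follows by density. Define
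\begin{equation}\label{eq:mu}
\mu(B)\coloneqq\int_{B\cap\{z>0\}}z^{-2}\dd\nu_z+\infty_{\{z=0\}}(B).
\end{equation}

This measure vanishes on polar sets. To check the remaining condition in Definition \ref{def:measure}, let $\mu(B)<\infty$ and $\epsilon>0$. Then $B$ is the disjoint union of a polar set and Borel sets $B_n\subset\{z>1/n\}$, $n\ge1$. As $\mu$ is finite on $\{z>1/n\}$, there are open sets $O_n\supset B_n$ with $\mu(O_n\cap\{z>1/n\})\le\mu(B_n)+2^{-n}\epsilon$. The union of these intersections and the polar set is quasi open, contains $B$, and has measure at most $\mu(B)+\epsilon$. Hence $\mu\in\M$.

(ii) For $u\in D_b$, part (i) and Lemma \ref{lm:nu}(iii) give
\[
Q_\mu(u)=\int_{\{z>0\}}u^2z^{-2}\dd\nu_z=\nu_u(\{z>0\})\le Q(u).
\]
The inequality extends to $D$ by density and lower semicontinuity of $Q_\mu$, and it is trivial outside $D$.

Let $u\in W\cap L^\infty$ vanish q.e.\ on $\{z\le\delta\}$. Take $T\in C^\infty(\R)$ with $T(0)=0$ and $T(t)=1/t$ for $t\ge\delta$. Then $\theta\coloneqq uT(z)$ belongs to $H\cap L^\infty$, vanishes on $\{z=0\}$, and satisfies $u=\theta z$. Lemma \ref{lm:nu}(ii) yields $Q(u)=\io\theta^2\dd\nu_z=Q_\mu(u)$.

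(iii) Let $Q_\mu(u)<\infty$. Then $u=0$ q.e.\ on $\{z=0\}$ by \eqref{eq:mu}. If $\Cinf\subset D$, then $z>0$ q.e.\ in $\Omega$ by (i). So Lemma \ref{lm:approx} applies under either hypothesis. Every $v\in\mathcal C(u)$ satisfies $Q(v)=Q_\mu(v)\le Q_\mu(u)$ by (ii). Lower semicontinuity gives $Q(u)\le Q_\mu(u)$.
\end{proof}

We turn to $s>3/2$. After a translation, $0\in\Omega$. Let $\Sigma\subset\R^{d-1}$ be a closed ball around $0$, so small that $K_k\coloneqq\Sigma\times[-1/k,1/k]\subset\Omega$ for large $k$. For $d=1$ we read $L^2(\Sigma)=\R$. If $0<\alpha<\min(1,s-3/2)$, the Sobolev embedding in the last variable gives
\begin{equation}\label{eq:embed}
H\hookrightarrow H^s(\R;L^2(\R^{d-1}))\hookrightarrow C^{1,\alpha}(\R;L^2(\R^{d-1})).
\end{equation}
In particular, $\tau_0u\coloneqq u(\cdot,0)$ and $\tau_1u\coloneqq\partial_du(\cdot,0)$ define bounded operators $W\to L^2(\Sigma)$.

\begin{proposition}\label{prop:counter}
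Let $s>3/2$ and $\mu_k\coloneqq k^3\,1_{K_k}\dd x$. Then $Q_{\mu_k}\gammaTo Q^*$, where
\[
Q^*(u)\coloneqq\begin{cases}\frac23\|\tau_1u\|_{L^2(\Sigma)}^2&\text{if }\tau_0u=0,\\ \infty&\text{otherwise.}\end{cases}
\]
Neither $(\mu_k)$ nor $(\infty_{K_k})$ has a subsequence that $\gamma$-converges to an element of $\M$.
\end{proposition}
\begin{proof}
By \eqref{eq:embed}, $\|u(\cdot,t)-\tau_0u-t\tau_1u\|_{L^2(\Sigma)}\le C|t|^{1+\alpha}\|u\|_H$. Integration over $|t|<1/k$ gives
\[
\Big|Q_{\mu_k}(u)^{1/2}-\Big(2k^2\|\tau_0u\|_{L^2(\Sigma)}^2+\tfrac23\|\tau_1u\|_{L^2(\Sigma)}^2\Big)^{1/2}\Big|\le Ck^{-\alpha}\|u\|_H .
\]
This proves condition (a) of Lemma \ref{lm:gamma}, and also (b) with constant recovery sequences.

Choose $\varphi\in\Cinf$ with $\varphi(0)=1$, and a smooth $0\le\zeta\le1$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. Put
\begin{equation}\label{eq:ustar}
u^*\coloneqq x_d\,\varphi,\qquad u_n^*\coloneqq\zeta(nx_d)\,u^* .
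\end{equation}
Then $u_n^*\to u^*$ at every point, while $Q^*(u_n^*)=0<Q^*(u^*)$. By Fatou's lemma, $Q^*$ is not given by a measure.

Finally, let $Q$ be the limit of a subsequence of $(Q_{\infty_{K_k}})$. Since $Q_{\infty_{K_k}}\ge Q_{\mu_k}$, we have $Q(u^*)\ge Q^*(u^*)>0$. As $u_n^*$ vanishes on $K_k$ for large $k$, we also have $Q(u_n^*)=0$. The same argument applies.
\end{proof}

\begin{theorem}\label{tm:main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $s>0$, and let the inner product of $W=\tilde H^s(\Omega)$ satisfy Assumption \ref{ass}. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $s\le3/2$.
\item Every local form on $W$ equals $Q_\mu$ for some $\mu\in\M$.
\item Every sequence in $\M$ has a subsequence that $\gamma$-converges to an element of $\M$.
\item The conclusion of (iii) holds for all sequences $(\infty_{E_k})$ with compact holes $E_k\subset\Omega$.
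\end{enumerate}
For arbitrary $s>0$, the conclusion of (iii) holds for every sequence $(\mu_k)\subset\M$ with $\sup_k\mu_k(K)<\infty$ for all compact $K\subset\Omega$.
\end{theorem}
\begin{proof}
Proposition \ref{prop:rep}(iii) shows that (i) implies (ii). By Lemmas \ref{lm:gamma} and \ref{lm:local}, (ii) implies (iii), of which (iv) is a special case. Proposition \ref{prop:counter} shows that (iv) implies (i).

If the masses are locally bounded, then condition (a) for constant sequences gives $\Cinf\subset D$ for every limit form. Proposition \ref{prop:rep}(iii) applies again.
\end{proof}

\section{Capacitary measures in minimization problems}\label{sec:min}

\subsection{A tracking problem}
Capacitary measures are the usual relaxed controls when potentials or holes are optimized. The threshold $3/2$ also decides whether this relaxation is large enough.

\begin{theorem}\label{tm:tracking}
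Under Assumption \ref{ass}, the problem
\[
\min_{\mu\in\M}\ \tfrac12\|R_\mu f-w_d\|_2^2
\]
has a solution for all $f\in W^*$ and $w_d\in L^2(\Omega)$ if and only if $s\le3/2$.
\end{theorem}
\begin{proof}
The objective is $\gamma$-continuous, so Theorem \ref{tm:main} gives existence for $s\le3/2$.

Let $s>3/2$. With the functions from \eqref{eq:ustar}, set
\[
w_d\coloneqq u^*,\qquad\langle f,v\rangle\coloneqq(u^*,v)_W+\tfrac23(\tau_1u^*,\tau_1v)_{L^2(\Sigma)}.
\]
Then $R_{Q^*}f=u^*$, and the infimum is zero by Proposition \ref{prop:counter}. Suppose that $R_\mu f=u^*$. Then $u^*$ and $u_n^*$ belong to $L^2_\mu(\Omega)$. Testing \eqref{eq:relaxed} with $u_n^*$ gives $\io u^*u_n^*\dd\mu=0$, so $Q_\mu(u^*)=0$ by dominated convergence. Testing with $u^*$ gives $Q_\mu(u^*)=Q^*(u^*)>0$, a contradiction.
\end{proof}

\subsection{Monotone shape functionals}
For a quasi open set $A\subset\Omega$, let $W(A)\coloneqq\{u\in W:u=0\text{ q.e.\ on }\Omega\setminus A\}$. The form $Q_A$ of the measure $\infty_{\Omega\setminus A}$ is zero on $W(A)$ and infinite elsewhere. We write $A_k\gammaTo A$ if $Q_{A_k}\gammaTo Q_A$.

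The next theorem is due to Buttazzo and Dal Maso \cite{BD} for $s=1$, and to Fern\'andez Bonder, Ritorto and Salort \cite{FRS} for the fractional Laplacian with $s<1$. We keep the idea of \cite{BD} to enlarge a minimizing sequence by superlevel sets. The comparison arguments are replaced by Lemmas \ref{lm:large} and \ref{lm:approx}.

\begin{theorem}\label{tm:shape}
Let $s\le3/2$ and $c>0$, and let Assumption \ref{ass} hold. Let $J$ be a $[0,\infty]$-valued functional on the quasi open subsets of $\Omega$ that is $\gamma$-lower semicontinuous and non-increasing under inclusion. Then $J$ attains its minimum among the quasi open sets $A\subset\Omega$ with $|A|\le c$.
\end{theorem}
\begin{proof}
Let $(A_k)$ be a minimizing sequence with $Q_{A_k}\gammaTo Q$. Take $z$ from Proposition \ref{prop:rep} and put $A\coloneqq\{z>0\}$. A recovery sequence for $z$ eventually lies in $W(A_k)$ and converges in $L^2$. Hence $|A|\le c$ by Fatou's lemma.

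Let $A_k^j\coloneqq A_k\cup\{z>1/j\}$. Along a diagonal subsequence, $Q_{A_k^j}\gammaTo Q^j$ as $k\to\infty$ for every $j$. We claim
\begin{equation}\label{eq:sandwich}
Q_A\le Q^j\le Q_{\{z>1/j\}} .
\end{equation}
The second inequality follows from condition (a) for constant sequences.

For the first, let $u_k\in W(A_k^j)$ with $u_k\wto u$. We have to show $u\in W(A)$. Put $\theta\coloneqq1-T(z)$, where $T$ is smooth, $T(0)=0$ and $T=1$ on $[1/j,\infty)$. For fixed $M$, the functions $\theta u_k^M$ lie in $W(A_k)$. They are bounded in $W$ by Lemma \ref{lm:large} and Proposition \ref{prop:facts}(i). Let $v_M$ be a weak limit point of $(u_k^M)_k$. Then $Q(\theta v_M)<\infty$ by condition (a). Since $\theta=1$ on $\{z=0\}$, Proposition \ref{prop:rep}(i) gives $v_M\in W(A)$. By Lemma \ref{lm:large}, $(v_M)$ is bounded in $W$ and $\|v_M-u\|_1\le C/M$. As $W(A)$ is weakly closed, $u\in W(A)$, and \eqref{eq:sandwich} follows.

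By Lemma \ref{lm:approx}, the increasing union of the spaces $W(\{z>1/j\})$ is dense in $W(A)$. Together with \eqref{eq:sandwich} and Lemma \ref{lm:gamma}, this yields $Q^j\gammaTo Q_A$. By metrizability there are $k_j\to\infty$ with $A_{k_j}^j\gammaTo A$. Therefore
\[
J(A)\le\liminf_jJ(A_{k_j}^j)\le\lim_jJ(A_{k_j}),
\]
and $A$ is a minimizer.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Measures with the same torsion function}
For $s<1$, the function $R_\mu1$ determines $\mu$, and its convergence is equivalent to $\gamma$-convergence \cite[Lemmas 3.6, 3.12]{L}. Both statements fail throughout the new range $1<s\le3/2$. The construction uses the interaction of disjoint balls from \cite{AJS}.

\begin{proposition}\label{prop:torsion}
Let $1<s<2$ and $(\cdot,\cdot)_W=(\cdot,\cdot)_H$. There are $\mu,\mu'\in\M$ with $R_\mu1=R_{\mu'}1$ and $Q_\mu\ne Q_{\mu'}$.
\end{proposition}
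\begin{proof}
Let $L\coloneqq1+(-\Delta)^s$, let $B=B_r(x_0)$ be a ball with $\bar B\subset\Omega$, and let $u\coloneqq\kappa(r^2-|x-x_0|^2)_+^s\in W$. The function $(-\Delta)^su$ is constant in $B$, see \cite{DKK}. We can thus choose $\kappa>0$ with $Lu\le1/2$ in $B$. Outside $\bar B$ we have
\[
Lu(x)=c\int_B\frac{u(y)}{|x-y|^{d+2s}}\dd y,
\]
where $c>0$ because $1<s<2$ \cite[Theorem 2]{MN}. This expression tends to $\infty$ as $x$ approaches $\partial B$. Hence $Lu\ge3/2$ on an open ball $B'$ with closure in $\Omega\setminus\bar B$.

Take $0\le v\in\Cinf$ with $\{v>0\}=B'$ and $|Lv|\le1/2$, and put $w\coloneqq u-v$. Then $V\coloneqq(1-Lw)/w$ is non-negative on $B\cup B'$. Set $V\coloneqq\infty$ elsewhere and $Q(y)\coloneqq\io Vy^2\dd x$. Elements of the domain of $Q$ vanish a.e.\ outside $B\cup B'$ and are therefore $W$-limits of functions in $C_c^\infty(B\cup B')$. Since $Lw$ is bounded on $B\cup B'$, we obtain $Q(w)<\infty$ and $R_Q1=w$.

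The forms of the measures $\min(V,n)\dd x$ increase to $Q$, so they $\gamma$-converge to $Q$ by Lemma \ref{lm:gamma}. Hence there is $n$ such that, for $\mu\coloneqq\min(V,n)\dd x$, the function $z\coloneqq R_\mu1$ takes both signs on sets of positive measure.

The set $N\coloneqq\{z=0\}$ is not polar. Indeed, since $s>1$, the function $z$ is continuous on almost every line parallel to a coordinate axis, and a polar set misses almost all of these lines. If $N$ were polar, $\operatorname{sign}z$ would have zero distributional gradient in the connected set $\Omega$, which is impossible.

Now let $\mu'\coloneqq\mu+\infty_N$. Then $R_{\mu'}1=z$. The form $Q_\mu$ is finite on $\Cinf$, whereas $Q_{\mu'}$ is not.
\end{proof}

\subsection{Different inner products}
Besides $(\cdot,\cdot)_H$, the paper \cite{L} uses the regional inner product of $H^s(\Omega)$ and the spectral inner product $((-\Delta_\Omega)^{s/2}u,(-\Delta_\Omega)^{s/2}v)_{L^2}$, where $\Delta_\Omega$ is the Dirichlet Laplacian. The regional norm is equivalent to $\|\cdot\|_H$ on $W$ for $s\in(0,1)\setminus\{1/2\}$. The spectral norm is equivalent for $s\le1$, and also for $1<s<3/2$ if $\Omega$ is smooth, see \cite{LM,McL}. The solutions of \eqref{eq:relaxed} depend on the choice, but the limit measure does not.

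\begin{proposition}\label{prop:inner}
In the ranges just listed, the regional and the spectral inner product satisfy Assumption \ref{ass}. A sequence in $\M$ $\gamma$-converges to $\mu$ for one of them if and only if it does so for $(\cdot,\cdot)_H$.
\end{proposition}
\begin{proof}
We first show that, for $\varphi\in\Cinf$ and $u,v\in W$,
\begin{equation}\label{eq:diff}
|(\varphi u,v)_W-(\varphi u,v)_H|\le C_\varphi\|u\|_2\|v\|_2 .
\end{equation}
In the regional case the difference is $\io\kappa\varphi uv\dd x$ with a locally bounded function $\kappa$. In the spectral case, $s=1$ is trivial. For $s\ne1$ we apply the formula
\[
\lambda^s=\frac1{\Gamma(-s)}\int_0^\infty\big(e^{-t\lambda}-1+t\lambda\,1_{\{s>1\}}\big)\frac{\mathrm dt}{t^{1+s}}
\]
to $-\Delta_\Omega$ and to $-\Delta$. The last two terms in the bracket contribute equally for both operators. For $x\in\supp\varphi$ and $y\in\Omega$, the parabolic maximum principle bounds the difference of the heat kernels by
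\[
0\le p_t(x,y)-p_t^\Omega(x,y)\le\sup_{0<\tau\le t,\ \xi\in\partial\Omega}p_\tau(x,\xi)\le C_\varphi\min(t^2,1).
\]
This is integrable against $t^{-1-s}$ and proves \eqref{eq:diff}. Assumption \ref{ass} follows, since it holds for $(\cdot,\cdot)_H$.

Suppose that a subsequence of $(Q_{\mu_k})$ converges to $Q$ for $(\cdot,\cdot)_W$ and to $Q'$ for $(\cdot,\cdot)_H$. Let $Q(u)<\infty$, with recovery sequence $(u_k)$. By Lemma \ref{lm:local}, $(\varphi_nu_k)_k$ is a recovery sequence for $\varphi_nu$. By \eqref{eq:diff}, the two squared norms of $\varphi_n(u_k-u)$ differ by $o(1)$. Thus $Q'(\varphi_nu)\le Q(\varphi_nu)$, and \eqref{eq:inner} gives $Q'(u)\le Q(u)$. Exchanging the roles shows $Q=Q'$. The claim now follows from the compactness in Lemma \ref{lm:gamma}.
\end{proof}

\end{document}
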